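\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{When Restarting Suffices: A Short Proof of the\\ Competition Threshold for Autonomous Planners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several planners route cars through Pigou's network day after day, competition between them can make the optimal flow self-enforcing. Geffner, Karpas and Tennenholtz showed that this is possible without collective punishments if the planners' one-shot equilibrium puts more than $3/4$ of the traffic on the congestible path, and impossible if it puts less. We give a short, self-contained proof. Their construction accumulates punishments without bound and rotates cars with a pointer for each planner. Ours uses a coin and a bounded counter that restarts. One inequality then rules out all deviations by a planner or by a group of its cars, with a threshold on the discount factor that is the same after every history. We understand collective punishments in the Pareto sense, and show by example that the impossibility statement needs a convention of this kind about ties.
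\end{abstract}

\section{Introduction}

A company that operates autonomous cars can recommend a route to each of them, but it cannot count on the passengers to comply, or on its competitors to cooperate. Pigou's network~\cite{pigou} already shows the problem. One unit of traffic chooses between a top path of cost $1$ and a bottom path whose cost equals its load. An even split gives the least possible average cost, $3/4$. Yet the cars on top would rather be below, and a planner with competitors would like to put them there.

Geffner, Karpas and Tennenholtz~\cite{gkt} asked whether repetition resolves this conflict. They require that cars prefer to obey, that planners prefer to keep their strategies, that the flow converge to the optimum, and that no planner act to the detriment of the planners as a whole. Their main theorem says that the answer depends on the bottom-path flow $F$ in the one-shot equilibrium between the planners. The requirements are compatible if $F>3/4$ and incompatible if $F<3/4$.

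The delicate part is the construction for $F>3/4$. In~\cite{gkt}, each detected defection adds a block of stages to a backlog, during which the planners play the one-shot equilibrium, and each planner rotates its cars with a moving pointer. Incentives are justified by comparing one defection with the block that it adds. Since the backlog is unbounded, this comparison does not hold at all histories for any fixed discount factor, so a complete verification needs a further argument for groups that defect infinitely often. It must also track the cost of an arbitrary set of cars under the rotation.

We dispense with both the backlog and the pointers, and use the following rule.
\begin{quote}
\emph{If the bottom path carried more than the recommended flow in any of the last $N$ stages, play the one-shot equilibrium. Otherwise, toss a coin to decide which half of your cars takes it.}
\end{quote}
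The rule works because a group that overloads the bottom path during a punishment still pays at least $F>3/4$: at that moment, both paths cost at least $F$. So the group saves less than the excess cost of one punishment stage, while restarting the punishment adds at least one such stage. This comparison never looks more than $N$ stages ahead. It therefore holds for a fixed discount factor and can be summed over all stages.

As a by-product, we get a stronger statement. The threshold on the discount factor is allowed to depend on the history in~\cite[Section~2.3]{gkt}, on the grounds that punishments have to accumulate. For $F>3/4$, neither the accumulation nor the dependence is needed.

\subsection{Related Work}

The model and the threshold theorem are due to~\cite{gkt}, which contains the only earlier proof we know of. We keep its choice of the one-shot equilibrium as the punishment, an idea that goes back to Friedman~\cite{friedman}. Our derivation of that equilibrium and our proof for $F<3/4$ are condensed versions of the arguments in~\cite{gkt}, written so as to cover randomized strategies. The simplification we claim lies in the construction for $F>3/4$ and its verification. No result of~\cite{gkt}, and no folk theorem, is assumed.

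A punishment of fixed length that begins again after a deviation is the device of Fudenberg and Maskin's two-player folk theorem~\cite{fm}. Our observation is that, here, one such punishment deters every planner and every group of a planner's cars at once, although only the total flow is observed. Summing a one-stage inequality is the standard argument behind the one-shot deviation principle (see, e.g., Abreu~\cite{abreu}).

One-shot games between planners who split their traffic were studied by Orda, Rom and Shimkin~\cite{ors}. Wang and Anastasopoulos~\cite{wa} add obedience constraints to a one-shot model. Like us, they use the fact that, with affine costs, independently randomizing rivals matter only through their mean flow. Taking turns on the faster path, which appears in Appendix~\ref{app:det}, was observed experimentally by Helbing et al.~\cite{helbing}.

\section{Model}

We recall the model of~\cite{gkt} for Pigou's network. All amounts of traffic are measured as masses, rather than as fractions of a planner's share.

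\subsection{Routing Games with Multiple Planners}

A continuum of cars of total mass $1$ is divided among $n$ planners. Planner $i$ has a \emph{fleet} of mass $\alpha_i>0$. A \emph{group} is a measurable subset of one fleet with positive mass, and the \emph{flow} is the mass $X$ on the bottom path. The top path costs $1$ and the bottom path costs $X$. Thus a group of mass $m$ with mass $y$ on the bottom path has average cost
\begin{equation}\label{eq:cost}
1-\frac{y}{m}(1-X).
\end{equation}
A planner's cost is that of its fleet. The social cost is
\begin{equation}\label{eq:social}
1-X(1-X)=\tfrac34+\left(X-\tfrac12\right)^2 .
\end{equation}

In each stage the planners simultaneously recommend paths to their cars. A planner's strategy may depend on its own earlier recommendations and on the earlier flows. A \emph{history} lists the recommendations and flows of all completed stages. Planners may randomize, independently of each other given the history. After a history, stage costs $c_0,c_1,\ldots$ are evaluated by the \emph{discounted cost} $\mathbb{E}\sum_{t\ge0}\lambda^tc_t$, where $\lambda\in(0,1)$.

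Cars obey unless stated otherwise. A \emph{defection} is a rule by which one group chooses its own paths. We allow the rule to be random and to depend on the history and the current recommendations. The impossibility proof only uses the rule ``always take the bottom path.''

\subsection{Desiderata}\label{sec:des}

The four requirements on a strategy profile $\vec\sigma$ are as follows.
\begin{itemize}
\item[(1)] \textbf{Individual rationality:} For each history and each defection, there is $\lambda_0<1$ such that the defection does not lower the group's discounted cost for any $\lambda>\lambda_0$.
\item[(2)] \textbf{Resilience to competition:} For each history and each change of strategy by one planner, there is $\lambda_0<1$ such that the change does not lower that planner's discounted cost for any $\lambda>\lambda_0$.
\item[(3)] \textbf{Optimality:} After each history, the expected social cost of stage $k$ tends to $3/4$ as $k\to\infty$.
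\item[(4)] \textbf{No collective punishments:} For each history and each subsequent stage $k$, no change of strategy by one planner is a Pareto improvement at stage $k$. That is, no such change lowers some planner's expected stage-$k$ cost while raising no planner's.
\end{itemize}

Two points of interpretation should be made explicit. First, the displayed inequalities in~\cite[Section~2.3]{gkt} are oriented as for payoffs. We orient them for costs, as the text and proofs there do.

Second, the formula for (4) in~\cite{gkt}, once reoriented, only excludes changes that \emph{strictly} help every planner. However, the proof of Proposition~2 there counts relieving the bottom path as helping all other planners, although a planner who does not use that path is indifferent. Our Pareto formulation follows this usage. It implies the strict formulation, so the existence half of the theorem holds under both. The impossibility half is false under the strict formulation (Appendix~\ref{app:ties}).

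\subsection{One-Shot Routing Games and Planner Equilibrium}

A \emph{planner equilibrium} is a Nash equilibrium of a single stage in which all cars obey. We identify it with the vector of masses that the planners send to the bottom path.

\section{Main Results}

We first record the description of the planner equilibrium given in~\cite[Theorem~1]{gkt}.

\begin{proposition}\label{prop:eq}
There is a unique planner equilibrium $x^*$. Its flow $F$ is the only zero in $[0,1]$ of the strictly increasing function
\[
\varphi(X)=X-\sum_{i=1}^n\min\{\alpha_i,1-X\},
\]
and $x_i^*=\min\{\alpha_i,1-F\}$ for all $i$.
\end{proposition}

The main result is~\cite[Theorem~2]{gkt}, strengthened by the last sentence of part (a).

\begin{theorem}\label{thm:main}
Consider a routing game with multiple planners on Pigou's network, with properties (1)--(4) as in Section~\ref{sec:des}.
\begin{itemize}
\item[(a)] If $F>3/4$, some strategy profile satisfies (1)--(4). Moreover, with $\varepsilon=F-3/4$ and $N=\lceil1/\varepsilon\rceil$, the threshold $\lambda_0=1-\varepsilon/N$ works in (1) and (2) for all histories and all deviations.
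\item[(b)] If $F<3/4$, no strategy profile, deterministic or randomized, satisfies both (1) and (4).
\end{itemize}
\end{theorem}

The proofs are in Sections~\ref{sec:eq} and~\ref{sec:main}, and do not use the appendices. One can tell which case applies without computing the equilibrium.

\begin{corollary}\label{cor:test}
Let $Q=\sum_i\min\{\alpha_i,1/4\}$. Then $F>3/4$ if and only if $Q>3/4$, and $F<3/4$ if and only if $Q<3/4$.
\end{corollary}
\begin{proof}
The function $\varphi$ is strictly increasing, $\varphi(F)=0$, and $\varphi(3/4)=3/4-Q$.
\end{proof}

This contains the three corollaries of~\cite{gkt}: $Q=1$ if all shares are below $1/4$, $Q\le1/2$ if there are at most two planners, and $Q<3/4$ if some share exceeds $1/2$.

\section{Proof of Proposition~\ref{prop:eq}}\label{sec:eq}

If the other planners send expected mass $z$ to the bottom path and planner $i$ sends $x$, its expected cost is $1-x(1-z-x)/\alpha_i$. Its unique best response, also among random choices of $x$, is therefore
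\[
B_i(z)=\min\{\alpha_i,(1-z)/2\}.
\]
Writing $X=x+z$, we have
\begin{equation}\label{eq:br}
x\le B_i(z)\iff x\le\min\{\alpha_i,1-X\},
\end{equation}
and likewise with equalities. So the equilibria are the vectors $x_i=\min\{\alpha_i,1-X\}$ for which $\varphi(X)=0$. There is exactly one, since $\varphi$ is continuous and strictly increasing, with $\varphi(0)=-1$ and $\varphi(1)=1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{The Case $F>3/4$}\label{sec:pos}

Let $\lambda\ge1-\varepsilon/N$. Then $0<\varepsilon<1/4$, $N\varepsilon\ge1$, and $\lambda^N\ge1-\varepsilon$ by Bernoulli's inequality.

\paragraph{The strategy.} The planners keep a counter $d\in\{0,\ldots,N\}$, initially $0$.
\begin{itemize}
\item If $d=0$, each planner sends one of two fixed halves of its fleet to the bottom path, chosen by a fair coin. The recommended flow is $X=1/2$.
\item If $d>0$, planner $i$ sends a fixed set of cars of mass $x_i^*$ to the bottom path. The recommended flow is $X=F$.
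\end{itemize}
If the observed flow exceeds $X$, the counter \emph{restarts} at $N$. Otherwise it moves to $d^-=\max\{d-1,0\}$. The counter depends only on past flows, so the planners agree on it after every history. Note that no planner ever sends more than $1-X$ to the bottom path.

\paragraph{Individual rationality and resilience to competition.} The other planners react only to flows, so a planner's change of strategy amounts to a defection by its whole fleet. It thus suffices to consider a defection by a group, say of mass $m$.

Subtract $3/4$ from all of the group's stage costs. If it obeys, it then pays $0$ in expectation when $d=0$, and a constant $p\in[\varepsilon,1/4]$ when $d>0$, because the two paths cost $F$ and $1$. Its discounted cost from obeying forever is
\[
V(d)=p\,(1+\lambda+\cdots+\lambda^{d-1}),\qquad V(0)=0.
\]
Consider one stage, after any coins have been tossed. Let $b$ be what the group would pay by obeying, $a$ what it actually pays, and $d'$ the resulting counter. We claim that
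\begin{equation}\label{eq:key}
b+\lambda V(d^-)\le a+\lambda V(d').
\end{equation}
\begin{itemize}
\item \emph{No restart.} Here $d'=d^-$. The group was told to put some mass $y\le1-X$ on the bottom path, and put $y'\le y$ there. By Equation~\ref{eq:cost},
\begin{equation}\label{eq:less}
m(a-b)=y(1-X)-y'(1-X+y-y')=(y-y')(1-X-y')\ge0.
\end{equation}
\item \emph{Restart from $d=0$.} Both paths cost between $1/2$ and $1$, so
\[
b-a\le\tfrac12\le\lambda^N\le Np\lambda^N\le\lambda V(N).
\]
\item \emph{Restart from $d>0$.} Both paths cost at least $F$, so $a\ge\varepsilon$ and
\[
b-a\le p-\varepsilon\le p(1-\varepsilon)\le p\lambda^N\le\lambda\bigl(V(N)-V(d-1)\bigr).
\]
\end{itemize}
This proves the claim.

Now start at any history, and let $d_t$ and $a_t$ be the counter and the group's cost $t$ stages later under the defection. Given the past, the left side of Equation~\ref{eq:key} has expectation $V(d_t)$. Hence $\mathbb{E}a_t\ge\mathbb{E}V(d_t)-\lambda\,\mathbb{E}V(d_{t+1})$. Multiply by $\lambda^t$ and sum. Since $V$ is bounded, the sum telescopes to
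\[
\mathbb{E}\sum_{t\ge0}\lambda^ta_t\ge V(d_0),
\]
so the defection is not profitable.

\paragraph{Optimality and no collective punishments.} After any history, the counter under $\vec\sigma$ reaches $0$ within $N$ stages and stays there. This gives optimality.

Next, fix a history, a subsequent stage $k$, and a change of strategy by planner $i$. If the counter at stage $k$ is $0$ under $\vec\sigma$, the social cost is minimal, so there is no Pareto improvement. If it is positive, it is also positive after the change, because restarts can only raise it. The other planners then play $x^*$ in both cases, and $x_i^*$ is the unique best response. So either $i$'s expected cost rises, or $i$ sends $x_i^*$ almost surely and no planner's cost changes. \qed

\subsection{The Case $F<3/4$}

Suppose that $\vec\sigma$ has no collective punishments. After any history, let $x_i$ be the expected mass that planner $i$ sends to the bottom path in the next stage, and let $X=\sum_ix_i$ and $\beta_i=B_i(X-x_i)$. If $x_i>\beta_i$, switching to $\beta_i$ would strictly lower $i$'s expected cost. By independence, it would change that of each $j\ne i$ by $x_j(\beta_i-x_i)/\alpha_j\le0$, so it would be a Pareto improvement. Hence $x_i\le\beta_i$ for all $i$. Summing Equation~\ref{eq:br} over $i$ gives $\varphi(X)\le0$. Thus the expected recommended flow is at most $F$ after every history.

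Cut the fleets into finitely many groups, each of mass less than $3/4-F$. By always taking the bottom path, such a group of mass $m$ pays at most $F+m<3/4$ in expectation in every stage. If $\vec\sigma$ were individually rational, then for $\lambda$ close enough to $1$ each of these groups would have discounted cost below $\frac{3}{4(1-\lambda)}$ under $\vec\sigma$. The mass-weighted average of these costs is the discounted social cost, which is at least $\frac{3}{4(1-\lambda)}$ by Equation~\ref{eq:social}. This is a contradiction. \qed

\section{Discussion}

Both halves of the proof compare $F$ with the optimal cost. Without collective punishments, $F$ is the largest expected load that the planners can put on the bottom path. If $F<3/4$, a small group can stay on that path and pay less than the optimal average cost. If $F>3/4$, every group does worse in a punishment stage than in an average cooperative stage, whatever paths it takes. Postponing the return to cooperation is then a sufficient threat, and there is no need to count offenses.

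Like~\cite[Theorem~2]{gkt}, our theorem concerns Pigou's network and leaves out $F=3/4$. We make no claim about that boundary case, which is discussed in an appendix of~\cite{gkt}, or about the conjecture made there for general networks.

\appendix

\section{Achieving the Desiderata without Coins}\label{app:det}

The model of~\cite{gkt} lets planners randomize, but the profile constructed there is deterministic. Ours can be made deterministic too. Let $\varepsilon=F-3/4>0$, and now take $N=\lceil2/\varepsilon\rceil$ and $\lambda\ge1-\varepsilon/N$.

The planners follow a schedule with positions $s=0,1,2,\ldots$, beginning at $s=N$. At positions $s<N$ they play $x^*$ with fixed cars. At positions $s\ge N$ each sends the first or second half of its fleet to the bottom path, according to the parity of $s$. The position returns to $0$ if the flow exceeds the recommended one, and otherwise advances by one. Optimality and the absence of collective punishments follow as before, since a deviation can only lower the position.

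Fix a group, subtract $3/4$ from its stage costs, and let $W_s$ be its discounted cost from obeying, starting at position $s$. From position $N$ on, its costs alternate between two opposite numbers in $[-1/4,1/4]$, so $|W_s|\le1/4$ for $s\ge N$. For all $s$ we thus have $W_s\le(N+1)/4$, and hence $(1-\lambda)W_s\le\varepsilon/2$. For $s<N$ this gives
\[
W_s-W_{s+1}=p-(1-\lambda)W_{s+1}\ge\varepsilon/2 .
\]
Consequently $W_0\ge W_s$ for $s<N$, and $W_0\ge N\varepsilon/2-1/4\ge3/4$.

Let $a$ be the group's actual cost at position $s$, and $s'$ the next position. We check that $W_s\le a+\lambda W_{s'}$. Without a restart, this follows from Equation~\ref{eq:less}. With a restart from $s<N$, we have $a+\lambda W_0\ge\varepsilon+W_0-\varepsilon/2\ge W_s$. With a restart from $s\ge N$, we have $a+\lambda W_0\ge-1/4+3/4-\varepsilon/2\ge1/4\ge W_s$. The same telescoping sum as in Section~\ref{sec:pos} now gives individual rationality and resilience to competition.

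\section{Ties in the Definition of Collective Punishments}\label{app:ties}

We show that Theorem~\ref{thm:main}(b) fails if property (4) only excludes changes that strictly help every planner. Take shares $(2/5,2/5,1/5)$. Then $Q=7/10$, so $F<3/4$ by Corollary~\ref{cor:test}.

Modify the strategy of Section~\ref{sec:pos} as follows. Put $\varepsilon=1/40$ and $N=40$. When $d>0$, planners 1 and 2 send all their cars to the bottom path and planner 3 sends none, so the recommended flow is $4/5$. The counter restarts whenever the observed flow \emph{differs} from the recommended one.

When $d>0$, every group pays at least $3/4+\varepsilon$, whatever it does. Indeed, a group in fleet 3 faces a flow of at least $4/5$. A group in fleet 1 or 2 that keeps a fraction $r$ of its cars on the bottom path faces a flow of at least $(2+2r)/5$, and so pays at least
\[
1-\frac{r(3-2r)}{5}\ge\frac{31}{40}.
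\]
Equation~\ref{eq:key} therefore still holds for $\lambda\ge1-\varepsilon/N$. Without a restart, $a=b$. For a restart from $d=0$ we still have $b-a\le1/2$, using Equation~\ref{eq:less} if the flow fell. For a restart from $d>0$ we have just shown that $a\ge\varepsilon$ and $p\ge\varepsilon$. Thus the profile satisfies properties (1)--(3).

Finally, no change of strategy by one planner strictly helps all three at any stage. A stage with $d=0$ is socially optimal, and a stage with $d>0$ still has $d>0$ after the change. In such a stage, a change by planner 1 or 2 leaves planner 3's cost at $1$, and a change by planner 3 cannot bring the others' costs below $4/5$.

\end{document}
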